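\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{On D-Optimal Saturated Designs for Mean, Main Effects and Sparse Sets of Two-Factor Interactions in Large $2^k$-Factorial Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study saturated two-level designs for the mean, the main effects and the two-factor interactions given by the edges of a graph $G$, with $N$ parameters in all. We assume that every subgraph of $G$ has a vertex of degree at most $d$, that no degree exceeds $N^c$ for a small constant $c=c(d)>0$, and that $N$ is large in terms of $d$. If the odd part of $N$ is at most $N^c$, we prove that a saturated design attains Hadamard's determinant bound unless the vertices of even degree form one of four small configurations. In those four cases the maximal determinant lies between $1/(22d)$ and $\sqrt{2/\mathrm e}$ times the bound. With no condition on the odd part of $N$, the best saturated design has D-efficiency $1-O(N^{-c}\log N)$.
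\end{abstract}

\section{Introduction}

A design is saturated when it has exactly one run for each parameter. Following Hedayat and Pesotan \cite{HP1}, we describe the parameters of a two-level experiment by a graph $G=(V,E)$. The $k$ vertices are the main effects and the edges are the selected two-factor interactions. With the mean there are $N=1+k+|E|$ parameters. The design matrix $X$ of a saturated design is a $\pm1$ matrix of order $N$ in which the column of each interaction is the entrywise product of the columns of its two factors. The design is D-optimal if it maximizes $|\det X|$. Write $\Theta(G)$ for this maximum and $\Theta_N$ for the maximum over all $\pm1$ matrices of order $N$. Then
\[
\Theta(G)\le\Theta_N\le N^{N/2},
\]
and $\Theta(G)=N^{N/2}$ exactly when $X$ can be a Hadamard matrix.

Domagni, Hedayat and Sinha \cite{DHS} call $\Theta(G)$ and $\Theta_N$ the local and the global maximal determinant. They found the local value $2^k\Theta_k^2$ for a star on $k$ vertices, and $2^k\Theta_k\Theta_{k+1}$ when one isolated vertex is added. They closed by observing that the product relations among the columns can put the global value out of reach. This raises the question of which sets of interactions can be estimated at no cost in the determinant.

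Hedayat and Pesotan \cite{HP1,HP2} constructed a nonsingular saturated design for every graph and proved optimality results for special graphs. Tang and Zhou \cite{TZ} studied when specified interactions are estimable in an orthogonal array. For regular fractions, where $N$ is a power of two, the question is the usual one of assigning a graph of interactions to columns \cite{WC}. In graph theory its saturated case is the problem of deciding which graphs are set-sequential \cite{AH}. A parity obstruction is known there \cite{Heg}, and there are constructions for paths and other families of trees \cite{BGS,GK,EGLN}.

The closest general results concern labellings by an abelian group in which the edge sums must be distinct, but need not differ from the vertex labels. M\"uyesser and Pokrovskiy \cite{MP2} solved that problem exactly for large trees of bounded degree, with exceptions similar to ours. Ehard, Glock and Joos \cite{EGJ2} solved it for all graphs of bounded degree when the group is larger than necessary by a factor $1+o(1)$. A group labelling alone yields a two-level design only when the run size is a power of two.

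In this paper we treat all large sparse graphs, that is, graphs of degeneracy at most $d$ and maximum degree at most $N^c$, where $c=c(d)>0$ is small. The results are in two parts.
\begin{enumerate}
\item Suppose that the odd part of $N$ is at most $N^c$. Then $\Theta(G)=N^{N/2}$ unless the set of vertices of even degree consists of one vertex, of two vertices, of three vertices containing an edge, or of four vertices containing two disjoint edges (Theorems \ref{parity} and \ref{main}, Corollary \ref{char}).
\item For the same run sizes, the four exceptions lose only a factor bounded in terms of $d$ (Corollary \ref{exc}). For every large $N$, the D-efficiency $\Theta(G)^{2/N}/N$ is $1-O(N^{-c}\log N)$ (Corollary \ref{alln}).
\end{enumerate}
The condition on $N$ says that $N=2^am$ with $m$ odd and $a$ at least a constant times $\log m$. This is the form of Seberry's asymptotic existence theorem for Hadamard matrices \cite{Seb}, which is the case of no interactions.

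Our approach is first to reduce the problem, by a block matrix form, to a labelling problem with many classes of effects. We then solve the labelling problem exactly by absorption. Most factors are labelled with the hypergraph matching theorem of \cite{EGJ1}, and the last ones with Montgomery's flexible bipartite graphs \cite{Mon}. The idea of absorbing pairs of group elements with a fixed sum comes from \cite{MP1}. The main additional device is a switch built around vertices of any fixed degree, so that $G$ need have neither leaves nor long bare paths.

\section{A necessary condition and a sufficient block form}

\subsection{Preliminaries}

We start with two models having $k=4$ and $N=8$. For a triangle with an isolated vertex, label the vertices by $100,010,001$ and $111$ in $\mathbb F_2^3$. The mean receives $000$ and the edges receive the sums $110,101,011$. All eight labels differ, so the corresponding characters form a Hadamard design matrix. For a path on four vertices, the product of all eight columns equals the product of the columns of the two inner vertices. We shall see that this alone excludes a Hadamard matrix.

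\begin{defn}
We use the following terms.
\begin{enumerate}
\item The \emph{effects} of $G$ are the $N$ sets $\emptyset$, $\{v\}$ for $v\in V$, and $\{u,v\}$ for $uv\in E$. A saturated design assigns a vector $x_v\in\{\pm1\}^N$ to each vertex. The column $x_S$ of an effect $S$ is the entrywise product, written $\circ$, of the $x_v$ with $v\in S$.
\item $Z=Z(G)$ is the set of vertices of even degree, including the isolated vertices.
\item $G$ is \emph{exceptional} if $Z$ is the symmetric difference of two distinct effects. Equivalently, $|Z|=1$, or $|Z|=2$, or $|Z|=3$ and $Z$ contains an edge, or $|Z|=4$ and $Z$ contains two disjoint edges.
\item $G$ is \emph{$(d,c)$-sparse} if every subgraph has a vertex of degree at most $d$ and the maximum degree of $G$ is at most $N^c$.
\end{enumerate}
\end{defn}

The condition on subgraphs holds for forests with $d=1$, for planar graphs with $d=5$, and for all graphs of maximum degree at most $d$. The next theorem extends the parity obstruction of \cite{Heg} to nonregular designs and makes it quantitative.

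\begin{theorem}\label{parity}
If $G$ is exceptional and $4\mid N$, then $\Theta(G)\le\sqrt{2/\mathrm e}\;N^{N/2}$.
\end{theorem}

\begin{proof}
A vertex $v$ lies in $1+\deg v$ effects. The product of all columns of $X$ is therefore the product of the $x_v$ with $v\in Z$, which is $x_S\circ x_{S'}$ for two distinct effects. Let this vector have $p$ entries $+1$ and $p'$ entries $-1$. Then $\langle x_S,x_{S'}\rangle=p-p'$. Two rows with different products differ in an odd number of places, so their inner product is $2$ modulo $4$.

We may assume that $X$ is nonsingular. Let $\mu_1,\dots,\mu_N$ be the common eigenvalues of $X^TX/N$ and $XX^T/N$. The sum $\sum(\mu_i-1)^2$ is at least $2(p-p')^2/N^2$ and at least $8pp'/N^2$. The average of these two bounds is $1$.

The function $F(s)=\sqrt s-\log(1+\sqrt s)$ is increasing and concave with $F(0)=0$, hence subadditive. Also $\log\mu\le\mu-1-F((\mu-1)^2)$ for $\mu>0$. Since $\sum\mu_i=N$, we get $\sum\log\mu_i\le-F(1)=\log(2/\mathrm e)$.
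\end{proof}

\subsection{From labellings to Hadamard design matrices}

Let $H$ be a Hadamard matrix of order $h$ with columns $H_1,\dots,H_h$, where $H_1$ consists of ones. Let $\Gamma=\mathbb F_2^n$ and $q=2^n$, and partition $\Gamma$ into sets $\Gamma_1,\dots,\Gamma_h$, some of which may be empty.

A \emph{colouring} is a map $\psi:V\to\{1,\dots,h\}$. It gives two colours to each effect: $1,1$ to the mean, $1,\psi(v)$ to $\{v\}$, and $\psi(u),\psi(v)$ to $\{u,v\}$. The \emph{class} of an effect is $0$ if its two colours agree, and $\{i,j\}$ if they are $i\ne j$. Let $Y$ be the set of classes, and put
\[
T_0=\Gamma,\qquad T_{\{i,j\}}=\Gamma_i\cup\Gamma_j .
\]
A \emph{cell} is a couple $(y,g)$ with $y\in Y$ and $g\in T_y$. There are $qh$ cells. A \emph{labelling} is a map $\phi:V\to\Gamma$. It gives an effect $S$ the label $\phi(S)=\sum_{v\in S}\phi(v)$. If $S$ has class $y$, we say that it \emph{occupies} $(y,\phi(S))$.

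\begin{theorem}\label{lift}
Let $N=qh$. If a colouring and a labelling are such that every cell is occupied, then $\Theta(G)=N^{N/2}$.
\end{theorem}

\begin{proof}
As there are $N$ effects and $N$ cells, they are in bijection. Let $\chi_g\in\{\pm1\}^q$ be the character $a\mapsto(-1)^{a\cdot g}$ of $\Gamma$, and set $x_v=\chi_{\phi(v)}\otimes H_{\psi(v)}$. An effect $S$ with colours $i,j$ has the column $\chi_{\phi(S)}\otimes(H_i\circ H_j)$. Effects with different labels thus have orthogonal columns. The effects with a given label $g\in\Gamma_i$ lie one each in the classes $0$ and $\{i,j\}$, $j\ne i$. Their second factors are $H_i\circ H_1,\dots,H_i\circ H_h$, which are orthogonal.
\end{proof}

\begin{remark}
The matrix attaches its own Hadamard matrix to each character. For $q=2$ this is, up to signs and transposition, the block form $\left[\begin{smallmatrix}M&M\\-M'&M'\end{smallmatrix}\right]$ of \cite{DHS}. On $\Gamma_i$ the column $H_i$ multiplies all the others, as the pivot factor does there. For $h=1$ the design is a regular fraction.
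\end{remark}

\section{Construction of D-optimal saturated designs for sparse models}

This section is devoted to the proof of the main theorem.

\begin{theorem}\label{main}
For every integer $d\ge1$ there are $c>0$ and $N_0$ with the following property. Let $G$ be $(d,c)$-sparse and not exceptional. Suppose that $N=2^nh\ge N_0$, where $h\le N^c$ is the order of a Hadamard matrix. Then $\Theta(G)=N^{N/2}$. If $h=1$, a regular fraction attains this value.
\end{theorem}

\subsection{Preliminaries}

We use the Chernoff bound, the bounded differences inequality for independent variables and for random permutations \cite{McD}, and the following two results.

\medskip\noindent
\textbf{Matchings} \cite[Theorem 1.2]{EGJ1}. Let $\delta\in(0,1)$, $r\ge2$ and $\xi=\delta/(50r^2)$, and let $\Delta$ be large. Consider an $r$-uniform hypergraph with edge set $\mathcal E$, degrees at most $\Delta$, codegrees at most $\Delta^{1-\delta}$, and $|\mathcal E|\le\exp(\Delta^{\xi^2})$. Take at most $\exp(\Delta^{\xi^2})$ weight functions $\nu:\mathcal E\to[0,\infty)$, each with $\nu(\mathcal E)\ge\Delta^{1+\delta}\max\nu$. Then some matching $\mathcal M$ has $\nu(\mathcal M)=(1\pm\Delta^{-\xi})\nu(\mathcal E)/\Delta$ for all of them.

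\medskip\noindent
\textbf{Flexible graphs} \cite{Mon}. For every large $r$ there is a bipartite graph of maximum degree at most $100$, with sides $X_0$ and $X_1\cup X_2$, where $|X_0|=3r$ and $|X_1|=|X_2|=2r$, such that $X_0$ has a perfect matching to $X_1\cup X_2'$ for every $r$-subset $X_2'$ of $X_2$.

\medskip\noindent
\textbf{Parameters.} Constants implied by $O(\cdot)$, also in exponents, depend only on $d$ and not on the constants $C,c$ below. Put $M=10^5d^3$ and $\eps=10^{-6}d^{-2}$. Take $C$ large in terms of $d$, and set
\[
\lambda=N^{2c},\qquad \alpha=\lambda^{-C},\qquad \beta=\alpha^C,\qquad \rho=\beta^C,\qquad K=\lfloor\rho^Cq\rfloor .
\]
Take $c$ so small that $\rho^{2C}\ge q^{-\eps/4}$, and then take $N$ large. The numbers $h^2$, $|Y|$, $n$ and the square of the maximum degree are at most $\lambda$. Every factor $\lambda^{O(1)}$ is at most $q^{\eps/8}$, and
\begin{equation}\label{hier}
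\lambda^{O(1)}K\le\rho^Mq/8,\qquad \lambda^{O(1)}\rho\le\beta^M/8,\qquad \lambda^{O(1)}\beta\le\alpha^M/8,\qquad \rho^MK\ge q^{1-\eps/2}.
\end{equation}

\noindent
\textbf{Few interactions.} Suppose that $|E|<q/\lambda$. Take $\Gamma_1=\Gamma$ and give colour $1$ to the nonisolated vertices. Label them in an order in which each has at most $d$ earlier neighbours, keeping the labels of all effects distinct. At most $(d+1)(1+3|E|)<q$ values are forbidden at each step. The isolated vertices can then be coloured and labelled to occupy the remaining cells, and Theorem \ref{lift} applies. From now on $|E|\ge q/\lambda$.

\medskip\noindent
\textbf{Sites.} A subgraph on $p$ vertices has at most $dp$ edges, so at least half of its vertices have degree at most $4d$ in it. Applied to the nonisolated vertices, this gives at least $q/\lambda^2$ vertices of a common degree $D-1$, where $2\le D\le4d+1$. Fix a set $Z_1$ of $\min(5,|Z|)$ vertices of $Z$. Choose greedily at least $q/\lambda^7$ vertices of degree $D-1$ at distance at least $5$ from each other and from $Z_1$.

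Each chosen vertex $v$, with its neighbours $u_1,\dots,u_{D-1}$ in a fixed order, is a \emph{site} with \emph{centre} $v$. Vertices of different sites are not adjacent and have no common neighbour. The effect $\{v\}$ is \emph{position} $0$ of the site, and $\{v,u_l\}$ is position $l$. The \emph{type} of the site is $(\psi(v);\psi(u_1),\dots,\psi(u_{D-1}))$.

\subsection{Choice of the colouring and of the partition}

\begin{lemma}\label{colour}
There are a colouring and multiples of four $q_1,\dots,q_h\ge q/\lambda^3$ with sum $q$ such that class $\{i,j\}$ has $q_i+q_j$ effects, class $0$ has $q$ effects, and each of the $h^D$ types occurs at no fewer than $q/\lambda^{D+8}$ sites.
\end{lemma}

\begin{proof}
The case $h=1$ is clear. Otherwise put $q_2=\dots=q_h=4\lfloor|E|/(4h^2)\rfloor$. Then $q_1=q-(h-1)q_2=|E|/h^2+k/h+O(h)$. Let $m_{ij}$ be the size of class $\{i,j\}$. Under a uniformly random colouring its mean is $q_i+q_j+O(h)$. By concentration, we can fix a colouring with $m_{ij}=q_i+q_j+O(q^{2/3})$ for all $i\neq j$ and with at least $q/(2\lambda^{D+7})$ sites of each type. If $D$ is even, recolour at most $h$ vertices of $Z$ with colour $1$ so that each colour $i\ge2$ occurs an even number of times on $Z$.

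We correct the errors by recolouring centres. Each move below can also be made in reverse. For $1<i<j$, changing a type $(1;j,1,\dots,1)$ to $(i;j,1,\dots,1)$ raises $m_{ij}$ by one, and among the other $m_{ab}$ it changes only $m_{1i}$ and $m_{1j}$. So we can make all $m_{ij}$ with $i,j>1$ exact.

Changing $(1;1,\dots,1)$ to $(i;1,\dots,1)$ raises $m_{1i}$ by $D$. Changing $(1;i,1,\dots,1)$ to $(i;i,1,\dots,1)$ raises it by $D-2$. Neither move affects another $m_{ab}$. If $D$ is odd, these moves correct any error in $m_{1i}$. If $D$ is even, they correct any even error. In that case no centre lies in $Z$, so
\[
\sum_{j\ne i}m_{ij}\equiv\sum_{\psi(v)=i}(1+\deg v)\equiv|Z\cap\psi^{-1}(i)|\equiv0\pmod 2 ,
\]
and the error in $m_{1i}$ is indeed even.

Only $\lambda^{O(1)}q^{2/3}$ sites are changed, so enough of each type remain. Class $0$ has $N-(h-1)q=q$ effects.
\end{proof}

Fix this colouring. Let $e_1,\dots,e_n$ be a basis of $\Gamma$, and put $w=e_n$ and $W=\{0,w\}$. From now on a \emph{pair} means a coset of $W$. The elements $g$ and $g+w$ are \emph{mates}, and elements of different pairs are \emph{inequivalent}.

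A family of sets $Q\subseteq\Gamma$ with assigned densities $\delta_Q$ is \emph{typical} if
\begin{equation}\label{typ}
\bigl|\{g\in\Gamma: g+a_l\in Q_l\text{ for }l=1,\dots,s\}\bigr|=q\prod_{l=1}^s\delta_{Q_l}+O(q^{2/3})
\end{equation}
for all $s\le M$, all members $Q_1,\dots,Q_s$ (repetitions allowed), and all pairwise inequivalent $a_1,\dots,a_s$.

Choose two partitions $\Gamma=\Gamma_1\cup\dots\cup\Gamma_h=A\cup R\cup P\cup B$ into unions of pairs, with $|\Gamma_i|=q_i$ and
\[
|A\cap\Gamma_1|=\alpha q,\qquad |A\cap\Gamma_i|=\beta q\ \ (i\ge2),\qquad |R\cap\Gamma_i|=\rho q,\qquad |P\cap\Gamma_i|=3|R\cap\Gamma_i| .
\]
The first three sizes are rounded up to even integers. Write $A^*=A\cap\Gamma_1$ and $A_y=A\cap T_y$, and define $R_y,P_y,B_y$ likewise. The sets $A^*,A_y,R_y,B_y$ are called \emph{regions}. Each has density $\delta_Q=|Q|/q\ge\rho$.

Apply one uniformly random permutation of the pairs to both partitions. The left side of \eqref{typ} then has mean $q\prod\delta_{Q_l}+O(1)$, and a transposition changes it by $O(1)$. By concentration and a union bound over $q^{O(1)}$ conditions, we may assume that the regions are typical. Translation preserves this, so we may also assume that $W\subseteq A^*$.

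A \emph{form} in variables $z_1,\dots,z_r\in\Gamma$ is a sum of some of the variables, called its linear part, and a constant. An \emph{exclusion} is a requirement that a given nonconstant form avoid a given value.

\begin{lemma}\label{forms}
Let $L_1,\dots,L_s$ be nonconstant forms in $r$ variables, with $r,s\le M$, such that no sum of two of them is a constant in $W$. Let $Q_1,\dots,Q_s$ be regions of density at least $\gamma\ge\rho$. Given at most $\gamma^Mq/4$ exclusions, at least $\gamma^Mq^r/2$ choices of the variables satisfy the exclusions and have $L_l\in Q_l$ for all $l$.
\end{lemma}

\begin{proof}
Without exclusions there are $q^r\prod\delta_{Q_l}+O(q^{r-1/3})$ choices. For $r=1$ this is \eqref{typ}. For $r>1$, all but $O(q^{r-2})$ values of $z_1,\dots,z_{r-1}$ turn the forms containing $z_r$ into pairwise inequivalent translates of $z_r$. Apply \eqref{typ} to these forms and induction to the others. Each exclusion removes at most $q^{r-1}$ choices.
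\end{proof}

\subsection{Extending a partial labelling}

We build the labelling gradually. An effect is \emph{placed} once all its vertices are labelled. Some cells will be \emph{reserved} for effects that are placed later. A pair is \emph{used} if it contains the label of a placed effect or of a reserved cell, in any class. The \emph{load} of $t\in\Gamma$ is the number of paths $uvu'$ in $G$ with $u,u'$ labelled and $\phi(u)+\phi(u')=t$. We maintain the following conditions. The last two are needed only up to Step 6 of the algorithm in Section \ref{alg}.
\begin{enumerate}
\item[(I1)] The placed effects occupy distinct unreserved cells.
\item[(I2)] For each unlabelled vertex, $0$ and the labels of its labelled neighbours are pairwise inequivalent.
\item[(I3)] Every load is at most $q^{2/3}$.
\end{enumerate}

In a \emph{greedy step into $A$} we label $O(1)$ vertices by forms, list the forms that label the newly placed effects, and use Lemma \ref{forms} to send each listed form of class $y$ into $A_y$. Greedy steps into $A^*$ and into $R$ use the regions $A^*$ and $R_y$ instead. We always impose two sets of exclusions.
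\begin{enumerate}
\item[(a)] The listed forms take values in distinct unused pairs.
\item[(b)] If the step completes the labelling of the two ends of a path $uvu'$, and $\phi(u)+\phi(u')$ is a nonconstant form, then this form avoids $W$ and every element of load at least $q^{0.6}$.
\end{enumerate}
At most $N\lambda/q^{0.6}$ elements have such a load. The number of exclusions is therefore $O(p)+q^{1/2}$, where $p$ is the number of used pairs in $A$ or in $R$, respectively. The pair $W$ is used by the mean, so (a) and (b) preserve (I1) and (I2). A constant sum $\phi(u)+\phi(u')$ occurs only in Step 4, where we treat it separately. Apart from that, a greedy step raises only loads below $q^{0.6}$, and raises them by $O(\lambda)$.

The next lemma labels many vertices at once. Put $\eta=1/(2000d)$.

\begin{lemma}\label{pack}
Assume (I1)--(I3). Let $I$ be a set of unlabelled vertices at mutual distance at least $3$, with $|I|=\theta q$ and $q^{-\eta}\le\theta\le1$. Suppose that each $v\in I$ has exactly $s-1$ labelled neighbours, where $s\le15d$. Call their labels $b_{v,2},\dots,b_{v,s}$, and put $b_{v,1}=0$. Let $Q_1,\dots,Q_s\subseteq B$ be typical with densities $\theta$.

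Then we can label all but $q^{1-2\eps}$ vertices of $I$ so that, for each $l$, the elements $\phi(v)+b_{v,l}$ are distinct members of $Q_l$. Moreover (I2) is preserved and no load grows by more than $q^{0.52}$.
\end{lemma}

\begin{proof}
Form an $(s+1)$-uniform hypergraph on $I$ and disjoint copies of $Q_1,\dots,Q_s$. It has an edge $(v,g)=\{v,g+b_{v,1},\dots,g+b_{v,s}\}$ whenever $g+b_{v,l}\in Q_l$ for all $l$. By (I2) and \eqref{typ}, each $v\in I$ has degree $\theta^sq+O(q^{2/3})$.

For $l\ne l'$, a given value of $b_{v,l}+b_{v,l'}$ arises from at most $q^{2/3}$ vertices $v$. For $l,l'\ge2$ this is (I3). Otherwise it holds because, by (I1), at most $h$ vertices share a label. In particular all codegrees are at most $q^{2/3}$.

Fix $l$. For all but $O(q^{5/3})$ choices of $v,v'\in I$, the $2s-1$ elements $0$, $b_{v,l}+b_{v,l'}$ and $b_{v',l}+b_{v',l'}$ $(l'\ne l)$ are pairwise inequivalent. Hence \eqref{typ} gives
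\[
\sum_{g\in Q_l}\deg(g)^2=\theta^{2s+1}q^3+O(q^{8/3}).
\]
Also $\sum_{g\in Q_l}\deg(g)=\theta^{s+1}q^2+O(q^{5/3})$ and $|Q_l|=\theta q+O(q^{2/3})$. It follows that
\[
\sum_{g\in Q_l}(\deg(g)-\theta^sq)^2=O(q^{8/3}).
\]
So only $O(q^{0.87})$ elements have degree above $\Delta=\theta^sq+q^{0.9}$. Delete the $O(q^{1.87})$ edges through them. Delete also the $O(\lambda q)$ edges $(v,g)$ for which the label $\phi(v)=g$ would violate (I2). Since $\theta^{s+1}\ge q^{-0.01}$, we have $q^{0.99}\le\Delta\le2q$, and at least $(1-O(q^{-0.09}))|I|\Delta$ edges remain.

Apply the matching theorem with $\delta=1/4$ to the constant weight $1$ and to the following weights $\nu_t$, $t\in\Gamma$. The weight $\nu_t(v,g)$ is the increase in the load of $t$ caused by $\phi(v)=g$, plus the indicator of a fixed set of $\lceil q^{3/2}\rceil$ edges. Its maximum is at most $\lambda+1$ and its total lies between $q^{3/2}$ and $2q^{3/2}$, so it is admissible.

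Here $\xi\ge1/(51200d^2)$, so the matching misses at most $q^{1-2\eps}$ vertices of $I$. Its $\nu_t$-weight is at most $4q^{3/2}/\Delta\le q^{0.52}$. Set $\phi(v)=g$ for each edge $(v,g)$ of the matching. No two vertices of $I$ have a common neighbour, so the claims about (I2) and the loads follow.
\end{proof}

We shall use Lemma \ref{pack} only $\lambda^{O(1)}$ times, and the constant sums in Step 4 add at most $\lambda^2$ to any load. Thus every load stays below $q^{0.6}+\lambda^{O(1)}q^{0.52}$, and (I3) needs no further attention.

\subsection{Switches, tokens and kits}

Suppose that values $p_0,\dots,p_{D-1}$ are assigned to the positions of a site, and label each neighbour $u_l$ by $p_0+p_l$. The effects placed by this operation have labels $p_l+p_{l'}$ with $l\neq l'$. We call these labels the \emph{frame} of the site. If the centre later receives the label $p_0+t$, then position $l$ receives the label $p_l+t$. We then say that the site is \emph{shifted by $t$}.

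Fix a class $y$ and a type whose position $1$ has class $y$. Let $a,b\in\Gamma$, and let $J$ be a set of at most $99$ nonzero elements of $\Gamma$. A \emph{switch} consists of sites of this type: two heads $U,U'$, and sites $U_{t,i},U'_{t,i}$ for $t\in J$ and $1\le i<D$. Put $U_{t,0}=U$ and $U'_{t,0}=U'$. For each $t\in J$ and each $(i,j)\ne(0,0)$ with $0\le i,j<D$, join position $i+j+1 \pmod D$ of $U_{t,i}$ to the same position of $U'_{t,j}$ by a \emph{$t$-link}.

Linked positions have the same class. Each position outside the heads lies in one link. Each position of a head, other than position $1$, lies in one $t$-link for every $t\in J$. Assign values as follows.
\begin{itemize}
\item The positions $1$ of $U$ and $U'$ receive $a$ and $b$. These two positions are the \emph{ends}, and all others are \emph{inner}.
\item Each inner position of a head receives its own variable $z$. The position joined to it by a $t$-link receives $z+t$.
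\item The two positions of each remaining $t$-link receive $z$ and $z+t$, with a new variable $z$.
\end{itemize}

\begin{lemma}\label{switch}
The frame forms of a switch have distinct nonzero linear parts. For $t\in J$, shifting $U$, $U'$ and all $U_{t,i},U'_{t,i}$ by $t$ moves the ends to $a+t$ and $b+t$ and preserves the inner values in each class as a multiset.
\end{lemma}

\begin{proof}
The inner positions of a site carry different variables, and no two variables occur together at two sites. A frame form that involves an end contains a single variable of a head, and each such variable arises at most once in this way. This proves the first claim. The shift exchanges the two values on each $t$-link and changes no other inner value.
\end{proof}

We use switches in two ways.

A \emph{token} of class $y$ is a switch with $b=a+w$, where $a+W$ and the $a+t+W$, $t\in J$, are distinct pairs in $R_y\cup P_y$. By Lemma \ref{switch}, its ends can fill any one of these pairs while its inner positions occupy a fixed set of cells.

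A \emph{domino} is a switch with $J=\{w\}$, all of whose sites will be shifted by one common element. The two positions of each link then fill a pair. A \emph{kit of kind $(y,i)$}, where $1\le i\le n$, consists of two dominoes of class $y$ with separate variables. Their ends have the values $0,\omega$ and $0,\omega+e_i$, where $\omega$ is one more variable. The frame forms of a kit still have distinct nonzero linear parts.

To \emph{put a kit at $(f,f')$} is to shift its first domino by $f$ and its second by $f'$. The ends then occupy $(y,f)$, $(y,f')$ and the two \emph{exits} $(y,f+\omega)$, $(y,f'+\omega+e_i)$. The links fill pairs $f+z+W$ and $f'+z'+W$. The kit \emph{fits} $(f,f')$ if each link and each exit lands in $R_{y'}$, where $y'$ is its class, and they land in distinct pairs, except that the two exits share a pair when $f+f'+e_i\in W$.

\subsection{Algorithm for the construction of the labelling}\label{alg}

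Steps 1--4 prepare the kits and tokens and use up the cells over $A$. Step 5 fills nearly all cells over $B$. Steps 6 and 7 complete $B$ so that only whole pairs are occupied over $R$, and Step 8 fills what remains. Every site taken below is a new one. We take at most $\lambda^{O(1)}\alpha q$ sites in all, which Lemma \ref{colour} permits.

\medskip\noindent
\textbf{Step 1: the cells over $W$.} The mean occupies $(0,0)$. Any other cell $(y,g)$ with $g\in W$ has $y=\{1,j\}$ or $y=0$; in the latter case put $j=1$. Take a site of type $(j;1,\dots,1)$ and label its centre $g$. Label the neighbours by variables in a greedy step into $A^*$, without listing the effects that contain the centre. Position $0$ occupies $(y,g)$. Position $l\ge1$ occupies $(y,\phi(u_l)+g)$, which differs from the cell $(0,\phi(u_l))$ of $\{u_l\}$. So (I1) holds. Condition (I2) holds because the centre has no unlabelled neighbour.

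\medskip\noindent
\textbf{Step 2: the kits.} Prepare $K$ kits of each kind, one at a time. For each, place its frame by a greedy step into $A$, leaving the centres unlabelled. Add $O(K)$ exclusions to ensure that the variables of any two kits of kind $(y,i)$ are together linearly independent modulo the span of $w$ and $e_i$. Choose the values of the variables uniformly at random among all permitted values.

Fix $f,f'\notin W$. Fitting $(f,f')$ imposes $O(1)$ more exclusions and prescribes regions for the forms $f+z$, $f'+z'$, $f+\omega$ and $f'+\omega+e_i$. We omit the last form when $f+f'+e_i\in W$. A frame form with a single variable has constant term $0$. As $f,f'\notin W$, the new forms and the frame forms together satisfy the hypothesis of Lemma \ref{forms}.

By that lemma with $\gamma=\rho$, and by \eqref{hier}, each kit fits $(f,f')$ with probability at least $\rho^M/2$, conditionally on the past. By the Chernoff bound and a union bound, we may fix an outcome in which
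\begin{equation}\label{fit}
\text{for all $f,f'\notin W$, at least $\rho^MK/4$ kits of each kind fit $(f,f')$.}
\end{equation}

Also set aside three sites of each type, called \emph{adjusters}. Let $\ell_y$ be the number of effects of class $y$ that contain a centre of a kit or of an adjuster. Put $r_y=|R_y|/2$ and $s_y=\lfloor\ell_y/2\rfloor$. By \eqref{hier}, $s_y\le r_y$.

\medskip\noindent
\textbf{Step 3: the tokens.} For each class $y$ we need a bipartite graph of maximum degree at most $100$ between $4r_y-s_y$ vertices and the $4r_y$ pairs of $R_y\cup P_y$, with the following property:
\begin{equation}\label{flex}
\text{after any $s_y$ pairs of $R_y$ are deleted, there is a perfect matching.}
\end{equation}
To obtain it, take the flexible graph with $r=r_y$ and delete $r_y-s_y$ vertices of $X_2$. Identify $r_y$ of the remaining vertices of $X_2$ with the pairs of $R_y$. Identify the other $s_y$, and the vertices of $X_1$, with pairs of $P_y$. Join each of the remaining $r_y-s_y$ pairs of $P_y$ to a new vertex.

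For each of the $4r_y-s_y$ vertices, build a token whose pairs are the neighbours of that vertex. Place its frame by a greedy step into $A$, listing its inner values as well. Reserve the inner cells and leave the centres unlabelled. Listed forms with the same linear part are among $z$, $z+t$ $(t\in J)$, and one of $z+a$, $z+b$. Their constants are pairwise inequivalent, because the pairs of the token are distinct and differ from $W$. At most $\lambda^{O(1)}\rho q$ pairs have been used, so Lemma \ref{forms} applies with $\gamma=\beta$.

\medskip\noindent
\textbf{Step 4: the remaining cells over $A$.} Call a cell free if it is neither occupied nor reserved. First consider each free cell $(\{i,j\},g)$ with $g\in A$ and $i,j>1$. Here $g\notin W$. Take a site of type $(i;j,1,\dots,1)$. Label its centre $z$ and its first neighbour $z+g$, sending their two main effects into $A^*$ by a greedy step. Their interaction occupies the given cell. At most $\lambda^{O(1)}\beta q$ pairs have been used, so Lemma \ref{forms} applies with $\gamma=\alpha$. The constant sum $g$ respects (I2). It occurs for at most $|Y|$ cells, and so adds at most $\lambda^2$ to the load of $g$.

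Every other free cell $(y,g)$ with $g\in A$ has $y=0$ or $y=\{1,j\}$, and $g\notin W$. Occupy it by giving the label $g$ to the centre of a new site whose centre has colour $1$ or $j$, respectively.

Now every cell over $A$ is occupied or reserved. Class $y$ has $|T_y|=|A_y|+|B_y|+8r_y$ effects. The number of those that are unplaced and contain no centre of a kit, token or adjuster is therefore
\begin{equation}\label{count}
|T_y|-|A_y|-2(4r_y-s_y)-\ell_y=|B_y|+2s_y-\ell_y\in\{|B_y|-1,\,|B_y|\}.
\end{equation}

\medskip\noindent
\textbf{Step 5: most of the factors.} Let $V'$ consist of the unlabelled vertices other than the centres of kits, tokens and adjusters. Labelling $V'$ places exactly the effects counted in \eqref{count}.

\emph{The order.} Repeatedly remove from $G[V']$ all vertices of current degree at most $4d$. This gives $O(\log N)$ layers, which we treat in the reverse order of removal. Split each layer into at most $\lambda+1$ batches, each with mutual distances at least $3$ in $G$.

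If $D$ is even and $Z\ne\emptyset$, take out of their batches the last $\min(5,|Z|)$ vertices of $Z\cap V'$, breaking ties arbitrarily. There are enough, since $Z_1\subseteq V'$. Call this set $Z_0$. It is to be labelled directly after the last batch that still meets $Z$, or before all batches if there is none.

At its turn a vertex has at most $4d+D+5$ labelled neighbours, since it has neighbours in at most one site. So it places $s\le15d$ effects. Split each batch into \emph{rounds} according to the list $y_1,\dots,y_s$ of the classes of these effects, with the main effect first. There are $\lambda^{O(1)}$ rounds. A round $I$ is large if $|I|\ge q^{1-\eta}$.

\emph{The rounds.} For each class $y$, distribute the elements of $B_y$ independently among disjoint sets $B_{I,l}$, one for each large round $I$ and each index $l$ with $y_l=y$. An element goes to $B_{I,l}$ with probability $|I|/|B_y|$. By \eqref{count}, these probabilities have sum at most $1$. Since the $B_y$ are typical, the counts in \eqref{typ} for the sets $B_{I,l}$ have the right means for the densities $|I|/q$. By the bounded differences inequality, we may assume that these sets are typical.

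Treat a large round by Lemma \ref{pack} with $Q_l=B_{I,l}$. Label the vertices it leaves, and all vertices of a small round, one at a time by greedy steps into $R$ before the next round begins. The forms are $z+b_{v,l}$, so (I2) gives the hypothesis of Lemma \ref{forms}. Only $\lambda^{O(1)}q^{1-2\eps}$ vertices are labelled in this way, so the lemma applies with $\gamma=\rho$.

\emph{The set $Z_0$.} As $G$ is not exceptional, $|Z_0|\ge3$. Label all but one vertex of $Z_0$ by variables. Label the last by the form that gives
\begin{equation}\label{zero}
\sum_{v\in Z}\phi(v)=0 .
\end{equation}
The sum of the labels of one or two vertices of $Z_0$ is nonconstant. Two new effects $S\ne S'$ have the same linear part only if $(S\triangle S')\cap Z_0$ is $\emptyset$ or $Z_0$. In the first case both meet $Z_0$ in the same single vertex, and their constants are inequivalent by (I2). In the second case $|Z_0|\le4$. Then $Z_0=Z=Z_1$, and this set is labelled before all batches, when it has no labelled neighbour. So $S\triangle S'=Z$, which is impossible as $G$ is not exceptional. Hence a greedy step into $R$ labels $Z_0$.

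At the end of Step 5, equation \eqref{zero} holds if $D$ is even. By \eqref{count}, at most $q^{1-\eps}$ cells over $B$ are free. At most $q^{1-\eps}$ pairs of $R$ are used.

\medskip\noindent
\textbf{Step 6: the class sums.} Let $\Sigma_y$ be the sum of the labels of all effects of class $y$, where for the moment the sites of kits and tokens are shifted by $0$ and the centres of the adjusters are labelled $0$. Moving a token does not change $\Sigma_y$, by Lemma \ref{switch}. Nor does shifting a domino, which has an even number of positions in each class. We now label the adjusters so that
\begin{equation}\label{sums}
\Sigma_y=0\qquad\text{for every }y\in Y .
\end{equation}

For a type $\tau$, let $\pi_\tau\in\mathbb F_2^Y$ record the parity of its number of positions in each class. Giving the three adjusters of type $\tau$ centre labels with sum $\sigma_\tau$ adds $\pi_\tau(y)\sigma_\tau$ to $\Sigma_y$. The types $(i;i,i,\dots,i)$ and $(i;j,i,\dots,i)$ differ only in position $1$, which has class $0$ in one and $\{i,j\}$ in the other. So the span of the $\pi_\tau$ contains every vector of even weight.

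If $D$ is odd, the $\pi_\tau$ have odd weight, and they span $\mathbb F_2^Y$. If $D$ is even, then $\sum_y\Sigma_y=\sum_{v\in Z}\phi(v)=0$ by \eqref{zero}. In both cases we can solve \eqref{sums} for the $\sigma_\tau$, one coordinate of $\Gamma$ at a time. For each $\tau$, label the three centres $z$, $z'$ and $z+z'+\sigma_\tau$ by a greedy step into $R$. The three linear parts are distinct, and (I2) holds at each centre, so Lemma \ref{forms} applies.

\medskip\noindent
\textbf{Step 7: closing the gaps.} A \emph{gap} is a free cell $(y,g)$ such that either $g\in B$, or $g\in R$ and $(y,g+w)$ is occupied. There are $O(q^{1-\eps})$ gaps. The kits have an even number of positions in each class. By \eqref{count}, an even number of cells of class $y$ over $B\cup R$ are therefore occupied. As $|B_y|$ is even, each class has an even number of gaps. We close them two at a time.

Let $(y,f)$ and $(y,f')$ be two gaps; note that $f,f'\notin W$. Put at $(f,f')$ an unused kit of kind $(y,i)$ that fits there and whose links and exits land in unused pairs. This closes both gaps. If $f+f'+e_i=w$, the exits are mates and no new gap appears. If $f+f'+e_i\notin W$, the mates of the exits are two new gaps whose labels have sum $f+f'+e_i$, and we continue with them.

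The indices $i$ are chosen as follows. If $f+f'=w$, use $e_1$ twice. Otherwise expand $f+f'+w$ in the basis and use the vectors that occur, beginning with $e_n$ if it occurs. In both cases the sum stays outside $W$ after each kit but the last, and the last makes it $w$.

The whole step uses $O(nq^{1-\eps})$ kits, and the number of used pairs of $R$ remains $O(nq^{1-\eps})$. For given $(f,f')$, each used pair rules out $O(1)$ kits of a given kind, because variables of different kits of that kind are inequivalent. By \eqref{fit} and \eqref{hier}, a suitable kit is always available.

\medskip\noindent
\textbf{Step 8: the remaining kits and the tokens.} Fix $y$, and let $\kappa_i$ be the number of unused kits of kind $(y,i)$. Apart from the ends of these kits, the effects of class $y$ can be grouped in twos whose labels are mates. This holds for the occupied and reserved cells, as there are no gaps. It also holds for the ends of tokens and for the links of unused kits. The size of the class is a multiple of four and each kit has four ends, so the number of such groups is even. Each group has sum $w$, and the ends of a kit have sum $e_i$. Hence \eqref{sums} gives $\sum_i\kappa_ie_i=0$, and every $\kappa_i$ is even.

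Take two unused kits of kind $(y,i)$, with end variables $\omega$ and $\omega'$. The ends of their four dominoes differ by $\omega$, $\omega'$, $\omega+e_i$ and $\omega'+e_i$. Shift these dominoes by
\[
z,\qquad z+\omega+w,\qquad z+\omega+\omega',\qquad z+\omega'+e_i+w,
\]
respectively, where $z$ is a new variable. The eight ends then fill the four pairs containing $z$, $z+\omega$, $z+\omega+\omega'$ and $z+\omega'+e_i$. Each link fills a pair too. All these pairs are distinct, by the linear independence secured in Step 2. List one form from each pair and choose $z$ by a greedy step into $R$. At most $\lambda^{O(1)}K$ pairs of $R$ are ever used in this way, so by \eqref{hier} we can place all remaining kits.

Only the centres of the tokens are now unlabelled. In class $y$, all cells over $A\cup B$ are occupied or reserved, none over $P$ is occupied, and the occupied cells over $R$ form whole pairs. The class has as many effects as cells, and its tokens have $2(4r_y-s_y)$ ends. So exactly $s_y$ pairs of $R_y$ are occupied. By \eqref{flex}, we can match the tokens to the free pairs of $R_y\cup P_y$. Move each token to its pair by Lemma \ref{switch}; its inner positions take the cells reserved for them.

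Every cell is now occupied, and Theorem \ref{lift} completes the proof of Theorem \ref{main}. \qed

\section{Discussion: local and global maximal determinants}

Throughout this section $G$ is $(d,c)$-sparse, $c=c(d)>0$ is one quarter of the constant in Theorem \ref{main}, and $N$ is large in terms of $d$.

\begin{corollary}\label{char}
Suppose that the odd part of $N$ is at most $N^c$. Then $\Theta_N=N^{N/2}$, and $\Theta(G)=\Theta_N$ if and only if $G$ is not exceptional.
\end{corollary}

\begin{proof}
Let $m$ be the odd part. Seberry \cite{Seb} proved that for odd $m>3$ there is a Hadamard matrix of order $2^tm$ whenever $t>2\log_2(m-3)$. With the orders $1$ and $12$, this gives for every odd $m$ a Hadamard order $h=2^tm\le2m^3\le N^{4c}$. The quotient $N/h$ is a power of two, so $\Theta_N=N^{N/2}$. Now apply Theorems \ref{parity} and \ref{main}.
\end{proof}

\begin{corollary}\label{exc}
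If the odd part of $N$ is at most $N^c$ and $G$ is exceptional, then
\[
\frac1{22d}\le\frac{\Theta(G)}{\Theta_N}\le\sqrt{2/\mathrm e}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{parity}. Choose a vertex $v$ of degree at most $4d$ that is neither in $Z$ nor adjacent to it. Its degree is odd, so $D=1+\deg v$ satisfies $2\le D\le4d$. Delete an edge $uv$ and add an isolated vertex $z$. The vertices of even degree are now $Z\cup\{u,v,z\}$, so the new graph is not exceptional. Take a Hadamard design for it, with the sign of $x_z$ chosen so that $\langle x_u\circ x_v,x_z\rangle\ge0$.

Use the same factor columns for $G$, except that $x_v$ is replaced by
\[
x_v'=(1-p)x_v+p\,x_u\circ x_z,\qquad p=\frac1{2D}.
\]
The entries of $x_v'$ lie in $[-1,1]$ and the determinant is affine in each of them. Hence $\Theta(G)$ is at least the absolute value of the resulting determinant.

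Let $u'$ range over the other neighbours of $v$. The columns not involving $v$ are unchanged, so that value is $N^{N/2}|\det Q|$. Here $Q$ is the $D\times D$ matrix of inner products, divided by $N$, of $x'_v,\ x'_v\circ x_{u'},\ x'_v\circ x_u$ with $x_v,\ x_v\circ x_{u'},\ x_z$. The vector $x_v'\circ x_u=(1-p)x_u\circ x_v+px_z$ is orthogonal to $x_v$ and to every $x_v\circ x_{u'}$. Its inner product with $x_z$ is at least $pN$. The leading block of $Q$ is $(1-p)I+pQ'$, where $Q'$ consists of the inner products between two orthonormal systems and so has norm at most $1$. Therefore
\[
|\det Q|\ge p(1-2p)^{D-1}\ge\frac1{2\mathrm eD}\ge\frac1{22d}.\qedhere
\]
\end{proof}

\begin{corollary}\label{alln}
Whatever the odd part of $N$, there is a design with at most $N+5N^{1-c}$ runs in which all effects of $G$ are orthogonal. Moreover
\[
\frac{\Theta(G)^{2/N}}{N}\ge(2N)^{-5N^{-c}}\ge1-5N^{-c}\log(2N).
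\]
\end{corollary}

\begin{proof}
Let $2^a$ be the least power of two that is at least $2N^{1-c}$, and let $N'$ be its least multiple with $N'\ge N+5$. Then $N'\le N+5N^{1-c}\le2N$, and the odd part of $N'$ is at most $N^c$. Adding $N'-N\ge5$ isolated vertices gives a graph that is not exceptional. Corollary \ref{char} then gives the first claim.

By the Cauchy--Binet formula, the squares of the $N\times N$ minors of this $N'\times N$ design matrix have sum $(N')^N\ge N^N$. There are at most $(2N)^{N'-N}$ such minors, and each is the determinant of a saturated design for $G$.
\end{proof}

\begin{corollary}
Let $q$ be the least power of two with $q\ge N$. The smallest regular fraction in which the effects of $G$ are mutually unaliased has $q$ runs, except in three cases, where it has $2q$ runs: $q=N$ and $G$ is exceptional; $q=N+1$ and $Z$ is an effect; $q=N+2$ and $Z=\emptyset$.
\end{corollary}

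\begin{proof}
Such a fraction with $q$ runs exists exactly when $G$ with $q-N$ added isolated vertices has a regular Hadamard design. The enlarged graph is exceptional exactly in the three listed cases, and it is never exceptional if $2q-N$ vertices are added instead. Apply Theorem \ref{parity}, and Theorem \ref{main} with $h=1$.
\end{proof}

Table \ref{tab} collects the comparisons between the local and global values.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Odd part of $N$ & Graph & $\Theta(G)/\Theta_N$\\
\hline\hline
at most $N^c$ & not exceptional & $1$\\
at most $N^c$ & exceptional & between $1/(22d)$ and $0.858$\\
arbitrary & either & at least $(2N)^{-5N^{1-c}/2}$\\
\hline
\end{tabular}
\caption{Local and global maximal determinants for large $(d,c)$-sparse graphs.}
\label{tab}
\end{table}

\section{Concluding remarks}

For large sparse models whose run size has a small odd part, the product of all the columns is the only obstacle to attaining the global maximal determinant. The constant $c$ obtained here is very small and $N_0$ is very large, so the proof does not supply designs of practical size.

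Some restriction on the run size is needed. If one interaction is present and $N>4$, a Hadamard design requires $8\mid N$: any further column must sum to zero on the $N/4$ runs at each level combination of the two factors. For the graph without edges, the statement for all multiples of four is the Hadamard conjecture; see \cite{EKLO} for its present state.

Some restriction on the degrees is needed as well. Suppose that two factors $u,u'$ have $p$ common neighbours $v$. In a Hadamard design the $4p$ vectors $x_v$, $x_v\circ x_u$, $x_v\circ x_{u'}$, $x_v\circ x_u\circ x_{u'}$ are orthogonal, so $4p\le N$. This fails for $K_{2,p}$ with $p\ge5$, which is not exceptional. Our theorem does not cover maximum degrees between $N^c$ and that of the stars in \cite{DHS}. That range, and the exact value of $\Theta(G)$ for exceptional graphs, are not settled here.

\end{document}
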